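# Sharp Smoothness Bounds for Bilevel Learning of the Group Lasso Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Frecon, Salzo and Pontil learn the groups of the Group Lasso by differentiating through $Q$ iterations of a dual Bregman scheme. The step-size and the guarantee of their outer algorithm depend on the Lipschitz constant $\beta$ of the hypergradient, which they leave undetermined. We find its exact worst-case order for the simplex relaxation, with a least-squares validation error and a fixed admissible inner step-size. On every instance, the hypergradient is $O(Q^{3/4})$ and $\beta=O(Q^2)$. One instance with four features attains both orders, and shows that the uniform approximation rate $Q^{-1/2}$ is tight. Uniform accuracy $\delta$ thus costs $\beta\asymp\delta^{-4}$ in the worst case. We also give an instance on which every smooth approximation with accuracy $\delta$ has $\beta\gtrsim\delta^{-3}$. Adding $1$ to a denominator of the scheme achieves $\beta=O(\delta^{-3})$ on all instances, with the same convergence rate. The bounds extend, with sharp exponents, to derivatives of every order.

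## 1 Introduction

The Group Lasso needs a partition of the features, and such a partition is often unavailable. Frecon, Salzo and Pontil [6] relax it to a matrix $\theta$ of membership weights, which they select by minimizing a validation error $\mathcal U(\theta)$. This function is nonsmooth and has no closed form. They therefore replace it by the validation error $\mathcal U^{(Q)}$ of the $Q$-th iterate of a smooth solver, built on the Hellinger kernel.

Two results support the method. The inner iterates converge uniformly in $\theta$ at rate $Q^{-1/2}$ [6, Theorem 3.1 and Remark 3.1]. A stochastic outer algorithm then finds an approximately stationary point of $\mathcal U^{(Q)}$, within a number of steps proportional to the Lipschitz constant $\beta$ of $\nabla\mathcal U^{(Q)}$ [6, Theorem 3.2]. Combining them requires knowing how $\beta$ grows with $Q$. No estimate is given in [6], where the outer step-size is chosen empirically.

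In this paper we determine that growth, and we determine how much another solver could reduce it.

**Related works.** Differentiating through a smooth Bregman solver for a nonsmooth problem was proposed by Ochs et al. [10]. Convergence results for unrolled derivatives typically assume a contraction [7, 4], as do the analyses of their transient growth [13, 8]. The scheme of [6] is not a uniform contraction. Large curvature of unrolled objectives is exhibited in [3] for nonconvex lower levels, whereas ours is strongly convex. We know of no earlier sharp derivative bounds for the scheme of [6].

The $O(1/Q)$ rate of Bregman gradient methods is due to [2], and the influence of the kernel on local rates is studied in [1]. We use the equivalence between such methods and gradient descent on a convex function that may be unbounded below, for which see [12]. For logarithmic barriers and general convex objectives, [5] shows that the rate $\log Q/Q$ of proximal mirror descent is tight. For the quadratic dual problem considered here, we obtain $1/Q$.

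Our local norms come from the theory of self-concordance [9]. The closest precedent for the optimality of a barrier is [11], on accuracy versus smoothness in model predictive control. That work concerns exact barrier minimizers and a piecewise affine solution map. We deal with finitely many first-order iterations and a solution map that need not be Lipschitz.

**Contributions and outline.** Section 2 recalls the problem and introduces a barrier variant of the solver. Section 3 gives upper bounds for all instances, and Section 4 gives matching examples. Under the assumptions of Section 2, the exact worst-case orders are as follows.

| Scheme | Uniform error | Hypergradient | $\beta$ | $k$-th derivative |
|---|---|---|---|---|
| Hellinger [6] | $Q^{-1/2}$ | $Q^{3/4}$ | $Q^{2}$ | $Q^{5k/4-1/2}$ |
| Barrier | $Q^{-1/2}$ | $Q^{1/2}$ | $Q^{3/2}$ | $Q^{k-1/2}$ |

Section 4 also shows that no approximation with error $O(Q^{-1/2})$ improves on the derivative bounds of the second row in the worst case. Proofs are collected in the supplementary material.

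**Notations.** We write $\|\cdot\|$ for Euclidean, Hermitian and operator norms. Elements of $\mathbb R^{P\times L}$ carry the Frobenius norm, and $v_l$ is the $l$-th column of $v$. The entrywise product is $\odot$. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$, which may change between occurrences. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Bilevel Problem for Learning the Groups

### 2.1 Exact Problem

We consider the relaxation used in the synthetic experiments of [6], namely [6, Problem 2.2] with $\psi=\xi=\mathrm{Id}$. We state it for one task. The upper bounds pass to several tasks by averaging.

**Problem 2.1** (Exact Bilevel Problem). *Let $X\in\mathbb R^{N\times P}$, $y\in\mathbb R^N$, $\lambda,\epsilon>0$, and $C(w)=\frac12\|y^{(\rm val)}-X^{(\rm val)}w\|^2$. Minimize $\mathcal U(\theta)=C(\hat w(\theta))$ over $\Theta=\{\theta\in[0,1]^{P\times L}:\sum_l\theta_l=\mathbb 1_P\}$, where*

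$$\hat w(\theta)=\operatorname*{argmin}_{w\in\mathbb R^P}\ \frac12\|y-Xw\|^2+\frac\epsilon2\|w\|^2+\lambda\sum_{l=1}^L\|\theta_l\odot w\|.$$

Comparison with $w=0$ gives $\|\hat w(\theta)\|\le\|y\|/\sqrt\epsilon$. Adding the strong convexity inequalities at two minimizers gives

$$\epsilon\|\hat w(\theta)-\hat w(\theta')\|^2\le\lambda\sqrt L\,\big(\|\hat w(\theta)\|+\|\hat w(\theta')\|\big)\|\theta-\theta'\|. \tag{1}$$

Hence $\hat w$ and $\mathcal U$ are Hölder continuous with exponent $1/2$.

### 2.2 Approximate Problem

Set $H=X^\top X+\epsilon\,\mathrm{Id}$, $A_\theta w=(\theta_l\odot w)_{l\le L}$ and $\rho(v)=\sqrt{1+\|v\|^2}$. Note that $\|A_\theta\|\le1$ on $\Theta$.

**Problem 2.2** (Approximate Bilevel Problem). *Fix a step-size $0<\gamma\le\epsilon/\lambda$, independent of $\theta$ and $Q$, and a smooth convex function $\omega$ on $\mathbb R^P$. Starting from $v^{(0)}=0$, let*

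$$u_l^{(q)}=\lambda\nabla\omega(v_l^{(q)}),\qquad w^{(q)}=H^{-1}\big(X^\top y-A_\theta^\top u^{(q)}\big),\qquad v^{(q+1)}=v^{(q)}+\gamma A_\theta w^{(q)}. \tag{2}$$

*Minimize $\mathcal U^{(Q)}(\theta)=C(w^{(Q)}(\theta))$ over $\Theta$.*

**Definition 2.1** (Hellinger and Barrier Schemes). The two schemes are given by the following choices of $\omega$, and each is assigned an exponent $\zeta$:

$$\begin{array}{llll}\text{Hellinger:}&\omega=\rho,&\nabla\omega(v)=\dfrac{v}{\sqrt{1+\|v\|^2}},&\zeta=\tfrac14;\\[3mm]\text{barrier:}&\omega=\rho-\log(1+\rho),\quad&\nabla\omega(v)=\dfrac{v}{1+\sqrt{1+\|v\|^2}},\quad&\zeta=0.\end{array}$$

The Hellinger scheme is [6, Algorithm 1]. The barrier scheme is the same method with the Legendre function $-\lambda\log(1-\|u_l\|^2/\lambda^2)$.

For a scalar or vector function $V$ of class $C^k$ near $\Theta$, we set

$$M_k(V)=\sup_{\theta\in\Theta,\ \|\vartheta\|=1}\Big\|\frac{d^k}{dz^k}V(\theta+z\vartheta)\Big|_{z=0}\Big\|.$$

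Thus $M_1(\mathcal U^{(Q)})$ is the largest norm of the hypergradient. The Lipschitz constant $\beta_Q$ of $\nabla\mathcal U^{(Q)}$ on $\Theta$ is at most $M_2(\mathcal U^{(Q)})$. Our lower bounds on $M_2$ come from second differences along segments in $\Theta$, so they also bound the Lipschitz constant of the gradient.

## 3 Upper Bounds

### 3.1 Principle

After a change of variables, (2) is gradient descent on a smooth convex function. We move $\theta$ into the complex domain and compare the perturbed trajectory with the real one. Energy estimates show that a perturbation of size $Q^{-1-\zeta}$, times a small constant, changes the last iterate by $O(Q^{-1/2})$. Cauchy's inequalities then control all derivatives at once. The loss $\zeta=1/4$ arises because the radial curvature of $\rho$ decays like $\rho^{-3}$, while that of $\rho-\log(1+\rho)$ decays like $\rho^{-2}$.

### 3.2 Accuracy and Derivatives

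The following result is proved in Sections A.1 and A.2.

**Theorem 3.1** (Bounds for Every Instance). *For either scheme of Definition 2.1, there is a constant $c$, depending only on $L,\|y\|,\lambda,\epsilon,\gamma$, such that for all integers $Q,k\ge1$,*

$$\sup_\Theta\|w^{(Q)}-\hat w\|\le c\,Q^{-1/2},\qquad M_k(w^{(Q)})\le c^k\,k!\;Q^{(1+\zeta)k-1/2}.$$

*The same bounds hold for $\sup_\Theta|\mathcal U^{(Q)}-\mathcal U|$ and $M_k(\mathcal U^{(Q)})$, with $c$ depending also on the validation data. In particular, $\beta_Q=O(Q^2)$ for the Hellinger scheme and $\beta_Q=O(Q^{3/2})$ for the barrier scheme.*

**Remark 3.1.** For the Hellinger scheme, the first inequality is the rate of [6]. Their argument does not cover the barrier, for which the Bregman distance to a dual solution may be infinite.

## 4 Lower Bounds

### 4.1 A Worst-Case Instance for the Hellinger Scheme

Let $N=P=4$, $L=5$, $\lambda=1$, $\epsilon=1/2$, and

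$$\Gamma=\begin{pmatrix}1&\frac12&0&0\\ \frac12&1&-\frac12&0\\0&-\frac12&1&0\\0&0&0&1\end{pmatrix},\qquad\bar w=\begin{pmatrix}0\\0\\2\\1\end{pmatrix}.$$

The eigenvalues of $\Gamma$ are $1,1,1\pm1/\sqrt2$, so we may define

$$X=\big(\Gamma^{-1}-\tfrac12\mathrm{Id}\big)^{1/2},\qquad y=X^{-1}(\mathbb 1_4+\Gamma^{-1}\bar w),\qquad C(w)=\tfrac12(1+w_2)^2. \tag{3}$$

**Theorem 4.1** (Sharpness for the Hellinger Scheme). *Consider instance (3) and the Hellinger scheme with any fixed $\gamma\in(0,1/2]$. For every fixed $k\ge1$ and all sufficiently large $Q$,*

$$\sup_\Theta\|w^{(Q)}-\hat w\|\asymp\sup_\Theta|\mathcal U^{(Q)}-\mathcal U|\asymp Q^{-1/2},\qquad M_k(\mathcal U^{(Q)})\asymp Q^{5k/4-1/2},\qquad\beta_Q\asymp Q^2.$$

The proof is in Section A.3. Informally, the mechanism is as follows.

1. The variable $v_l$ of the group containing feature 2 grows to size $Q^{1/2}$, and then moves back towards zero.
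2. It is stopped at size $Q^{1/4}$, within about $Q^{3/4}$ iterations. During this event, $w_2^{(q)}$ changes by about $Q^{-1/2}$.
3. Changing one membership weight by $\Delta$ shifts the event by about $Q^2\Delta$ iterations.

A change $\Delta\asymp Q^{-5/4}$ therefore decides whether the event happens before iteration $Q$.

**Remark 4.1.** The data do not depend on $Q$, but the points $\theta$ realizing the lower bounds do. They lie on a segment where $\|A_\theta\|=1$. On this segment, $\gamma=1/4$ is exactly the step-size for which the rate in [6, Theorem 3.1] is stated.

### 4.2 Arbitrary Smooth Approximations

The next result, proved in Section A.4, makes no assumption on how the approximation is computed.

**Theorem 4.2** (Accuracy versus Smoothness). *There is an instance of Problem 2.1 with $P=2$ and $L=3$ with the following property. For every $k\ge1$ there are $c_k,\delta_k>0$ such that, if $V$ is of class $C^k$ near $\Theta$ and $\sup_\Theta|V-\mathcal U|\le\delta$ with $0<\delta\le\delta_k$, then*

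$$M_k(V)\ge c_k\,\delta^{1-2k}.$$

*Likewise, if a function with accuracy $\delta\le\delta_2$ has a $\beta$-Lipschitz gradient on $\Theta$, then $\beta\ge c_2\delta^{-3}$.*

### 4.3 Consequences for the Bilevel Scheme

By Theorem 3.1, the barrier scheme reaches accuracy $\delta$ with $Q\asymp\delta^{-2}$, and then $M_k(\mathcal U^{(Q)})=O(\delta^{1-2k})$. By Theorem 4.2, this is worst-case optimal for every $k$. A faster solver could lower $Q$, but it could not lower the worst-case order of $\beta$ at a given accuracy.

On instance (3), the Hellinger scheme needs $Q\gtrsim\delta^{-2}$, and hence has $\beta_Q\gtrsim\delta^{-4}$. In the worst case, the outer step-size allowed by [6, Theorem 3.2] is therefore of order $\delta^4$ for the Hellinger scheme and $\delta^3$ for the barrier scheme. For a fixed stationarity tolerance and number of tasks, the bound that this theorem gives on the total number of inner iterations improves from $O(\delta^{-6})$ to $O(\delta^{-5})$. This compares the two guarantees and is not a lower bound on the running time of the outer algorithm.

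## 5 Conclusion

For the simplex relaxation with a fixed inner step-size, the constant left open in [6] has worst-case order $Q^2$, and the uniform rate proved there is tight. At the same accuracy, the best worst-case order for any approximation is $Q^{3/2}$, which a change of kernel attains. Our lower bounds concern suprema over $\Theta$ on specially chosen data. The behavior for random data, or along typical outer trajectories, remains open.

# Supplementary Material

Sections A.1 and A.2 prove Theorem 3.1. Sections A.3 and A.4 prove the lower bounds, each with its own notation.

## A Proofs

### A.1 Convergence of the Two Schemes

Fix $\theta\in\Theta$. Set $\Omega(v)=\sum_l\omega(v_l)$ and

$$B=\sqrt{\gamma\lambda}\,A_\theta H^{-1/2},\qquad d_q=\sqrt{\gamma/\lambda}\,H^{1/2}w^{(q)}.$$

Then $\|B\|\le1$, and (2) becomes

$$x_0=0,\qquad x_{q+1}=x_q+d_q,\qquad v^{(q)}=Bx_q,\qquad d_q=d_0-B^\top\nabla\Omega(Bx_q). \tag{4}$$

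The vector $d_0$ does not depend on $\theta$, and $\|d_0\|\le\sqrt{\gamma/\lambda}\,\|y\|$. All constants in the estimates for (4) depend only on this bound and on $L$.

For a single block $v\in\mathbb R^P$, with $\sigma=v/\rho$, we have

$$\nabla^2\rho=\frac{\mathrm{Id}-\sigma\sigma^\top}{\rho}\succeq\frac{\mathrm{Id}}{\rho^3},\qquad\nabla^2\big(\rho-\log(1+\rho)\big)=\frac{\mathrm{Id}-\sigma\sigma^\top}{1+\rho}+\frac{\sigma\sigma^\top}{(1+\rho)^2}\succeq\frac{\mathrm{Id}}{(1+\rho)^2}. \tag{5}$$

Both Hessians are at most $\mathrm{Id}$.

Let $v(t)$ be the piecewise linear interpolation of the $v^{(q)}$, so that $v'=Bd_q$ on $(q,q+1)$. We write

$$\bar t=1+t,\qquad\rho_l(t)=\rho(v_l(t)),\qquad D_t=\nabla^2\Omega(v(t)),\qquad[a]_t=(a^*D_ta)^{1/2}.$$

Here $a$ may be complex, $a^*$ is its conjugate transpose, and $a^\top$ is its plain transpose. We omit $t$ when it is clear.

By optimality of $\hat w$, the vector $\hat d=\sqrt{\gamma/\lambda}\,H^{1/2}\hat w$ equals $d_0-B^\top\hat u$, where $\hat u$ maximizes $\langle\cdot,B\hat d\rangle$ over the product of $L$ unit balls. This product contains the range of $\nabla\Omega$. Hence

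$$\langle d_q-\hat d,\hat d\rangle\ge0,\qquad\|d_q-\hat d\|^2\le g_q:=\|d_q\|^2-\|\hat d\|^2. \tag{6}$$

**Lemma A.1** (Energy Decay). *For both schemes and all $q\ge0$,*

$$\int_q^{q+1}[v']^2\,dt\le g_q-g_{q+1},\qquad g_q\lesssim1/\bar q,\qquad\int_0^q\bar t^{\,2}[v']^2\,dt\lesssim\bar q.$$

*Proof.* We have $d_{q+1}=(\mathrm{Id}-S)d_q$, where $S=\int_q^{q+1}B^\top D_tB\,dt$ satisfies $0\preceq S\preceq\mathrm{Id}$. Thus $\|d_{q+1}\|^2\le\|d_q\|^2-\langle Sd_q,d_q\rangle$. This is the first claim, and it shows that $g_q$ is nonincreasing.

Set $G_q=\Omega(v^{(q)})-\langle\hat u,v^{(q)}\rangle$. Since $\Omega$ is convex with a $1$-Lipschitz gradient,

$$\Omega(b)-\Omega(a)\le\langle\nabla\Omega(b),b-a\rangle-\tfrac12\|\nabla\Omega(b)-\nabla\Omega(a)\|^2.$$

Together with $\|B\|\le1$, this gives

$$G_{q+1}-G_q\le\langle\hat d-d_{q+1},d_q\rangle-\tfrac12\|d_{q+1}-d_q\|^2\le-\tfrac12g_{q+1}.$$

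Consequently,

$$(q-j)g_q\le2(G_j-G_q)\qquad(j<q). \tag{7}$$

Let $F_q=\sum_l\big(\rho_l(q)-\langle\hat u_l,v_l^{(q)}\rangle\big)\ge0$. For the Hellinger scheme, $G_q=F_q$ and $G_0=L$, so $qg_q\le2L$.

For the barrier scheme, $G_q=F_q-\sum_l\log(1+\rho_l(q))$ and $\langle\nabla\omega(v_l),v_l\rangle=\rho_l-1$. Using (6), we obtain

$$\|x_{q+1}-(q+1)\hat d\|^2-\|x_q-q\hat d\|^2\le2\langle d_q-\hat d,x_q\rangle+g_0=2(L-F_q)+g_0.$$

Summation gives $\sum_{j<q}F_j\lesssim q$. For $q\ge4$ there is therefore an integer $j\in[q/4,q/2]$ with $F_j\lesssim1$. By (5), $|\frac d{dt}\log(1+\rho_l)|\le[v']$. Hence (7) and the first claim yield

$$qg_q\lesssim1+\int_j^q[v']\,dt\le1+\sqrt{qg_j}\le1+2\sqrt{jg_j}.$$

So $Z_n=\max_{q\le n}qg_q$ satisfies $Z_n\lesssim1+\sqrt{Z_n}$, and is bounded. This proves the second claim. The third follows from the first two by summation by parts. $\square$

Lemma A.1 and (6) prove the accuracy bounds of Theorem 3.1.

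### A.2 Complex Perturbations of the Weights

We extend $\rho(v)=\sqrt{1+v^\top v}$ and $\log(1+\rho)$ to complex arguments using principal branches.

**Lemma A.2** (A Single Block). *Fix $v\in\mathbb R^P$, and write $\rho=\rho(v)$, $\sigma=v/\rho$ and $D=\nabla^2\rho(v)$. For $a\in\mathbb C^P$, let $|a|_D=(a^*Da)^{1/2}$ and $\kappa(a)=\|a\|/\rho$. Both extensions are holomorphic at $v+p$ when $\kappa(p)<1/10$. If $\kappa(p)\le1/20$, the following hold for all $a,b,f\in\mathbb C^P$, with absolute constants:*

1. $|a^\top(\nabla\rho(v+p)-\sigma-Dp)|\lesssim\kappa(p)|p|_D|a|_D+|p|_D^2\kappa(a)$.
2. $|a^\top(\nabla^2\rho(v+p)-D)b|\lesssim\kappa(p)|a|_D|b|_D+|p|_D\big(\kappa(a)|b|_D+\kappa(b)|a|_D\big)+|p|_D^2\kappa(a)\kappa(b)$.
3. $|\nabla^3\rho(v)(a,b,f)|\le\kappa(a)|b|_D|f|_D+\kappa(b)|a|_D|f|_D+\kappa(f)|a|_D|b|_D$.
4. *The third derivative of $\log(1+\rho(\cdot))$ at $v+p$ has norm $O(\rho^{-3})$.*

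*Proof.* Write $\tilde\rho=\rho(v+p)$ and $\tilde\sigma=(v+p)/\tilde\rho$. Holomorphy follows from $|\tilde\rho^2/\rho^2-1|\le2\kappa(p)+\kappa(p)^2$. This also gives $\rho/\tilde\rho=1+O(\kappa(p))$ and $\|\tilde\sigma\|\lesssim1$. The identities

$$v+p=(\rho+\sigma^\top p)\sigma+\rho Dp,\qquad\tilde\rho^2=(\rho+\sigma^\top p)^2+\rho\,p^\top Dp$$

imply

$$\pi:=\tilde\sigma-\sigma=\frac\rho{\tilde\rho}Dp-\frac{\rho\,p^\top Dp}{\tilde\rho(\tilde\rho+\rho+\sigma^\top p)}\,\sigma.$$

This proves item 1. Item 2 follows from item 1 and

$$\nabla^2\rho(v+p)-D=(\rho/\tilde\rho-1)D-(\sigma\pi^\top+\pi\tilde\sigma^\top)/\tilde\rho.$$

Differentiating $\rho^2=1+v^\top v$ three times gives item 3. Finally, the gradient $\tilde\sigma/(1+\tilde\rho)$ of the logarithm is $O(1/\rho)$ on the ball $\|p\|<\rho/10$. Cauchy's inequalities give item 4. $\square$

We return to the trajectory. Set

$$\tau=\bar t^{\,1-\zeta},\qquad N_t(a)^2=[a]_t^2+\|a\|^2/\tau,\qquad\kappa_l(a)=\|a_l\|/\rho_l(t).$$

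Let $0<\eta\le1/20$. It will be chosen small, and the constants below do not depend on it. We call $p\in\mathbb C^{P\times L}$ *admissible at time $t$* if

$$\max_l\kappa_l(p)\le\eta,\qquad[p]_t\le\eta\,\bar t^{\,-\zeta/2}. \tag{8}$$

**Lemma A.3** (Estimates along the Trajectory). *Let $p$ be admissible at time $t$. Set*

$$\pi=\nabla\Omega(v+p)-\nabla\Omega(v),\qquad E=\nabla^2\Omega(v+p)-D_t,\qquad m=\eta[v']+[p]/\tau.$$

*For both schemes and all complex $a,b$,*

$$\operatorname{Re}p^*\pi\ge(1-c\eta)[p]^2,\qquad\|\pi\|\le(1+c\eta)[p],\qquad|a^\top\pi|\lesssim[p]N(a), \tag{9}$$

$$|a^\top Eb|\lesssim\eta N(a)N(b),\qquad|a^\top Ev'|\lesssim mN(a),\qquad|p^*D_t'p|\lesssim m[p]. \tag{10}$$

*Time derivatives are taken at noninteger $t$. Moreover, $[a]_t\asymp[a]_s$ whenever $s,t\in[q,q+1]$.*

*Proof. Hellinger scheme.* By (5), $\kappa_l(a)\le\rho_l^{1/2}[a]$. Lemma A.1 and (6) give $v'=B\hat d+O(\bar t^{\,-1/2})$ and $v=tB\hat d+O(\bar t^{\,1/2})$. Hence $v'=v/\bar t+O(\bar t^{\,-1/2})$. Distinguishing the cases $\rho_l\le\bar t^{\,1/4}$ and $\rho_l>\bar t^{\,1/4}$, we obtain

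$$\kappa_l(a)\le\bar t^{\,1/8}N(a),\qquad\kappa_l(v')\lesssim\bar t^{\,1/8}[v']+1/\tau. \tag{11}$$

With (8), it follows that

$$\kappa_l(p)\le\eta,\qquad[p]\,\kappa_l(a)\le\eta N(a),\qquad[p]\,\kappa_l(v')\lesssim m.$$

Insert these bounds in Lemma A.2 and sum over the blocks. Item 1 gives (9), where for the middle inequality we also use $\|D_tp\|\le[p]$ and $|p_l|_D/\rho_l\le\eta$. Item 2 gives the first two inequalities in (10), and item 3 gives the last.

*Barrier scheme.* By (5), the block quantities $|a_l|_D$ and $\kappa_l(a)$ of Lemma A.2 are both at most $2[a]$. Items 2–4 therefore give

$$|a^\top Eb|\lesssim[p][a][b],\qquad|a^*D_t'a|\lesssim[v'][a]^2.$$

Integrating the first bound along the segment from $0$ to $p$ gives $|a^\top(\pi-D_tp)|\lesssim[p]^2[a]$. Since $[p]\le\eta$, (9) and (10) follow.

*Comparison of norms.* We have $\rho_l\lesssim\bar t$. For both schemes, the bounds above thus give $|a^*D_t'a|\lesssim\bar t^{\,1/2}[v'][a]^2$. By Lemma A.1, $\int_q^{q+1}\bar t^{\,1/2}[v']\,dt\lesssim1$. Gronwall's inequality concludes the proof. $\square$

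**Proof of Theorem 3.1.** It remains to bound the derivatives. Fix a unit direction $\vartheta$, and let

$$r=\eta^2\,\bar Q^{\,-1-\zeta}.$$

For $z\in\mathbb C$ with $|z|\le r$, run (4) at $\theta+z\vartheta$, and mark the resulting quantities with a tilde. Then $\|\tilde B-B\|\le r$.

Assume for now that $p(t)=\tilde v(t)-v(t)$ is admissible for all $t\in[0,Q]$. We will show that (8) then holds with $\eta/2$ in place of $\eta$.

Define $\pi(t)$, $E(t)$ and $m(t)$ as in Lemma A.3, and put $\xi_q=\tilde x_q-x_q$ and $e_q=-B^\top\pi(q)$. Admissibility gives $\|\nabla\Omega(\tilde v(q))\|\lesssim1$, so $\|\tilde d_q\|\lesssim1$ and $\|\tilde x_q\|\lesssim q$. Therefore

$$\xi_{q+1}-\xi_q=\tilde d_q-d_q=e_q+O(r),\qquad p(q)=B\xi_q+O(rq),\qquad p'=Be_q+O(r), \tag{12}$$

where the last relation holds on $(q,q+1)$.

*Step 1: positions.* By (9) and (12), for small $\eta$,

$$\begin{aligned}\|\xi_q+e_q\|^2&\le\|\xi_q\|^2-2\operatorname{Re}p(q)^*\pi(q)+crq\|\pi(q)\|+\|\pi(q)\|^2\\&\le\|\xi_q\|^2-\tfrac12[p(q)]_q^2+cr^2q^2.\end{aligned}$$

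Young's inequality gives $\|\xi_{q+1}\|^2\le\frac{q+2}{q+1}\|\xi_q+e_q\|^2+c\bar qr^2$. Hence

$$\frac{\|\xi_{q+1}\|^2}{q+2}+\frac{[p(q)]_q^2}{2(q+1)}\le\frac{\|\xi_q\|^2}{q+1}+cr^2\bar q.$$

We sum these inequalities. Using that $p$ is piecewise linear and that the norms are comparable within a step, we get, for $t,q\le Q$,

$$\|p(t)\|^2\lesssim r^2\bar t^{\,3},\qquad\sum_{j\le q}[p(j)]_j^2+\int_0^q[p]^2\,dt\lesssim r^2\bar q^{\,3}. \tag{13}$$

*Step 2: velocities.* Let $q<Q$, $t\in(q,q+1)$ and $a=Be_q$. We have $\pi'=D_tp'+Ep'+Ev'$. Write this as $\pi'=D_ta+f$. By (10) and (12), for every $b$,

$$|b^\top f|\lesssim(\eta N(a)+m+r)\,N(b).$$

Since $N(b)\le\sqrt2\|b\|$, this also gives $\|f\|\lesssim\eta N(a)+m+r$. For small $\eta$, it follows that

$$\begin{aligned}\|e_q-B^\top\pi'\|^2&\le\|e_q\|^2-2[a]^2+2|a^*f|+\tfrac32[a]^2+3\|f\|^2\\&\le(1+1/\tau)\|e_q\|^2-\tfrac14N(a)^2+c(m^2+r^2).\end{aligned}$$

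On the other hand, (9) and the comparison of norms give

$$\|e_q\|^2=-a^*\pi(q)\lesssim[p(q)]_q\,N_t(a).$$

By Young's inequality, $3\|e_q\|^2/\tau\le\frac18N_t(a)^2+c[p(q)]_q^2/\tau^2$.

Now $e_{q+1}=\int_q^{q+1}(e_q-B^\top\pi')\,dt$. Also $\tau\le q+2$, so $1-2/\tau\le(q+1)^2/(q+2)^2$. Jensen's inequality yields

$$\|e_{q+1}\|^2+\frac18\int_q^{q+1}N(a)^2dt\le\frac{(q+1)^2}{(q+2)^2}\|e_q\|^2+c\int_q^{q+1}\Big(m^2+r^2+\frac{[p(q)]_q^2}{\tau^2}\Big)dt.$$

Multiply by $(q+2)^2$ and sum, noting that $e_0=0$. Since $\bar t^{\,2}/\tau^2=\bar t^{\,2\zeta}$, Lemma A.1 and (13) bound the weighted integrals on the right by

$$c\big(\eta^2\bar q+r^2\bar q^{\,3+2\zeta}\big)\lesssim\eta^2\bar q.$$

As $[p']\lesssim N(a)+r$, we conclude that for $q\le Q$,

$$\bar q^{\,2}\|e_q\|^2+\int_0^q\bar t^{\,2}\big([p']^2+m^2\big)dt\lesssim\eta^2\bar q. \tag{14}$$

*Step 3: improved admissibility.* By (10),

$$\frac d{dt}\big(\bar t\,[p]^2\big)\lesssim[p]^2+\bar t\,[p]\big([p']+m\big).$$

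Integrate from $p(0)=0$, and apply the Cauchy–Schwarz inequality with (13) and (14). This gives

$$[p(t)]^2\lesssim r^2\bar t^{\,2}+\eta r\bar t\lesssim\eta^3\,\bar t^{\,-\zeta}.$$

For the barrier scheme, $\kappa_l(p)\le2[p]\lesssim\eta^{3/2}$. For the Hellinger scheme, (11) and (13) give

$$\kappa_l(p)\lesssim\eta^{3/2}+r\bar t^{\,5/4}\lesssim\eta^{3/2}.$$

We now fix $\eta$ small enough that (8) holds with $\eta/2$.

*Step 4: continuation.* Consider the set of $z$ in the disc $|z|\le r$ for which the trajectory is defined and admissible on $[0,Q]$. It contains $0$. It is closed, because (8) is a closed condition that keeps each successive iterate strictly inside the domain of holomorphy. It is relatively open by Step 3. Hence it is the whole disc.

Thus $\tilde d_Q$ is holomorphic in $z$ on this disc, and $\|\tilde d_Q-d_Q\|\lesssim Q^{-1/2}$ by (12) and (14). The same holds for $w^{(Q)}=\sqrt{\lambda/\gamma}\,H^{-1/2}d_Q$. It also holds for $\mathcal U^{(Q)}$, since $C$ is a polynomial and $w^{(Q)}$ is bounded. Cauchy's inequalities bound the $k$-th derivatives at $z=0$ by $c\,k!\,r^{-k}Q^{-1/2}$, as claimed. $\square$

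### A.3 Analysis of the Worst-Case Instance

**Proof of Theorem 4.1.** The upper bounds follow from Theorem 3.1. We prove the lower bounds.

*Step 1: a limiting equation.* Let $f(x,b)=1-x/\sqrt{1+x^2+b^2}$. For $\nu\in[0,1/2]$, let $\chi_\nu$ solve

$$\chi_\nu'(s)=f(\chi_\nu(s),\nu s),\qquad\chi_\nu(0)=0,\qquad s\in[0,1].$$

Then $0\le\chi_\nu\le s$ and $\chi_\nu'\ge1-1/\sqrt2>1/4$. Consequently

$$\chi_\nu''=\frac{-(1+\nu^2s^2)\chi_\nu'+\nu^2s\chi_\nu}{(1+\chi_\nu^2+\nu^2s^2)^{3/2}}<0.$$

The function $\partial_\nu\chi_\nu$ vanishes at $0$ and solves a linear equation with source $s\,\partial_bf$. This source is positive for $s,\nu>0$. So $|\partial_\nu\chi_\nu(s)|\lesssim s$, and $\partial_\nu\chi_\nu(1)>0$ at $\nu=1/4$.

Set $a=\chi_{1/4}(1)\in(0,1)$ and $Y_\nu(s)=\chi_\nu(s)-as$. The function $Y_{1/4}$ is strictly concave and vanishes at $0$ and $1$. Hence there are $c_0,\mu>0$ such that

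$$Y_\nu(s)\ge c_0s(1-s)-c\,|\nu-\tfrac14|\,s,\qquad Y_{1/4}'(1)=-2\mu. \tag{15}$$

*Step 2: the weights.* Put $h=(\gamma Q)^{-1/2}$, and take

$$\theta=\begin{pmatrix}1-h&h&0&0&0\\0&0&1&0&0\\0&0&0&1-ah&ah\\0&\nu h^2&0&0&1-\nu h^2\end{pmatrix}\in\Theta,\qquad\nu=\tfrac14+J\sqrt h.$$

Here $J$ is a fixed real number and $h\to0$. The constants below do not depend on $J$, although $o(\cdot)$ terms and the required smallness of $h$ may.

For $q\le Q$, write $t=\gamma q$ and $s=q/Q=h^2t$. Let $z(q)=\gamma\sum_{j<q}w^{(j)}$, so that $v^{(q)}=A_\theta z(q)$. Let $R=\mathbb 1_4-A_\theta^\top u^{(q)}$, which lies in $[0,2]^4$. By (3), $w^{(q)}=\bar w+\Gamma R$, that is,

$$w_1=R_1+\tfrac12R_2,\quad w_2=R_2+\tfrac12(R_1-R_3),\quad w_3=2+R_3-\tfrac12R_2,\quad w_4=1+R_4.$$

In particular, $z_1\ge0$ and $t\le z_3,z_4\le4t$.

Let $e(x)=1-x/\sqrt{1+x^2}$. This function takes values in $(0,2)$, satisfies $-1\le e'<0$, and has $e(x)\asymp(1+x^2)^{-1}$ for $x\ge0$. Substituting $\theta$ gives

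$$\begin{aligned}R_1&=(1-h)e((1-h)z_1)+hf(hz_1,\nu h^2z_4),&R_2&=e(z_2),\\R_3&=ah+O\big(h^2+(1+t^2)^{-1}\big),&R_4&=O\big(h^2+(1+t^2)^{-1}\big).\end{aligned}$$

For the second line we used $z_3\asymp z_4\asymp t$. Since $t\le h^{-2}$, summation gives $z_4=t+O(1)$ and $\gamma\sum_{j<q}R_3(j)=as/h+O(1)$.

*Step 3: comparison with the limiting equation.* Define the nondecreasing sequences

$$S_1(q)=\gamma\sum_{j<q}(1-h)e((1-h)z_1(j)),\qquad S_2(q)=\gamma\sum_{j<q}e(z_2(j)).$$

Let $\Delta_q=hz_1(q)-\chi_\nu(s)$. Since $\gamma h^2=1/Q$, $\nu h^2z_4=\nu s+O(h^2)$ and $-1\le\partial_xf\le0$, there are $\alpha_q\in[0,1]$ with

$$\Delta_{q+1}=\alpha_q\Delta_q+h\big(S_1(q+1)-S_1(q)\big)+\tfrac h2\big(S_2(q+1)-S_2(q)\big)+O(h^2/Q).$$

It follows that

$$-ch^2\le hz_1-\chi_\nu(s)\le h(S_1+S_2)+ch^2. \tag{16}$$

The equations for $w_1$ and $w_2$ give $z_2=\frac12(z_1-as/h)+\frac34S_2+O(1)$. Therefore

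$$\frac{Y_\nu(s)}{2h}+\frac34S_2-c\le z_2\le\frac{Y_\nu(s)}{2h}+S_1+2S_2+c. \tag{17}$$

*Step 4: bounds on $S_1$ and $S_2$.* Let $n_q=h^{-1/2}+s(1-s)/h$. Comparison with $\int_0^\infty(h^{-1/2}+ht)^{-2}dt$ shows that $\gamma\sum_{q\le Q}n_q^{-2}\lesssim h^{-1/2}$. The increments of $S_i$ are at most $1$, and are $O(\gamma/z_i^2)$ when $z_i>0$. Splitting the sum at the first time a threshold is crossed gives the following implication, for $i\in\{1,2\}$ and $\Lambda\ge1$:

$$\text{if }z_i(q)\gtrsim n_q\text{ whenever }S_i(q)\ge\Lambda h^{-1/2},\quad\text{then }S_i(Q)\lesssim\Lambda h^{-1/2}. \tag{18}$$

We have $z_1\ge S_1$, and $z_1\ge s/(4h)-ch$ by (16). So (18) applies to $S_1$ with $\Lambda=1$. By (15) and (17), it applies to $S_2$ with $\Lambda=c(1+|J|)$. Thus

$$S_1(Q)\lesssim h^{-1/2},\qquad S_2(Q)\lesssim(1+|J|)h^{-1/2}.$$

By (16), $hz_1=\chi_{1/4}(s)+o(1)$ uniformly for $q\le Q$. Consider the final window $W=\{q\le Q:s\ge1-h^{1/4}\}$. On $W$ we have $R_1=h\chi_{1/4}'(1)+o(h)$ and $R_3=ah+o(h)$. Hence, uniformly on $W$,

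$$w_2^{(q)}=e(z_2(q))-\mu h+o(h). \tag{19}$$

*Step 5: the two sides of the transition.* Let $K$ be a large constant.

Suppose first that $J\ge K$. Then $Y_\nu(1)\gtrsim K\sqrt h$, so (17) gives $z_2(Q)\gtrsim Kh^{-1/2}$. By (19),

$$\mathcal U^{(Q)}(\theta)=\tfrac12-\mu h+O(h/K^2)+o(h). \tag{20}$$

Suppose now that $J=-K$. Define $z^\circ\asymp h^{-1/2}$ by $e(z^\circ)=\mu h/2$. We claim that $z_2(Q)\le z^\circ$.

On $W$, (19) gives

$$z_2(q+1)\le z_2(q)+\gamma e(z_2(q))-\tfrac34\gamma\mu h.$$

The map $x\mapsto x+\gamma e(x)$ is increasing. So once $z_2\le z^\circ$ on $W$, this inequality persists. While $z_2>z^\circ$, it decreases by at least $\gamma\mu h/4$ per step. If the claim failed, we would therefore have, throughout $W$,

$$z_2(q)\ge z^\circ+\frac{\mu(1-s)}{4h}\gtrsim n_q.$$

Outside $W$, (15) gives $Y_\nu(s)\ge c_0s(1-s)/2$ for small $h$. By (17), $z_2(q)\gtrsim n_q$ there whenever $S_2(q)\ge h^{-1/2}$. Then (18) would give $S_2(Q)\lesssim h^{-1/2}$, with a constant independent of $K$.

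But $-Y_\nu(1)\gtrsim K\sqrt h$. For large $K$, the upper bound in (17) would give $z_2(Q)<0$, a contradiction. This proves the claim.

Hence $w_2^{(Q)}\ge-\mu h/2+o(h)$. Since $C(w)\ge\frac12+w_2$, we obtain

$$\mathcal U^{(Q)}(\theta)\ge\tfrac12-\tfrac12\mu h+o(h)\qquad(J=-K). \tag{21}$$

*Step 6: finite differences.* Take $J=-K,K,3K,\dots,(2k-1)K$. The corresponding $k+1$ points lie on a segment of $\Theta$, with equal spacing $2\sqrt2Kh^{5/2}$. By (20) and (21), the $k$-th difference of $\mathcal U^{(Q)}$ at these points has absolute value at least

$$\mu h/2-2^kch/K^2-o(h)\ge\mu h/4,$$

provided $K$ is large in terms of $k$. Therefore $M_k(\mathcal U^{(Q)})\gtrsim h^{1-5k/2}\asymp Q^{5k/4-1/2}$, with a constant depending on $k$. The case $k=2$ gives $\beta_Q\gtrsim Q^2$.

At the first two points, the values of $\mathcal U^{(Q)}$ differ by at least $\mu h/4$. By (1), those of $\mathcal U$ differ by $O(\sqrt K\,h^{5/4})$. So $\sup_\Theta|\mathcal U^{(Q)}-\mathcal U|\gtrsim h$. Since $C$ is Lipschitz on bounded sets, also $\sup_\Theta\|w^{(Q)}-\hat w\|\gtrsim h$. $\square$

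### A.4 The Lower Bound for Arbitrary Approximations

**Proof of Theorem 4.2.** Take $\lambda=1$, $\epsilon=1/2$, $X=\mathrm{Id}_2/\sqrt2$, $y=\sqrt2\,(1,2)^\top$ and $C(w)=\frac12(1+w_1)^2$. Then $H=\mathrm{Id}$ and $X^\top y=(1,2)^\top$. For $0<h<1$ and $0\le\nu h^2\le1$, consider

$$\theta=\begin{pmatrix}1-h&h&0\\0&\nu h^2&1-\nu h^2\end{pmatrix}.$$

For $\nu=0$, the penalty is $|w_1|+|w_2|$. So $\hat w=(0,1)^\top$ and $\mathcal U(\theta)=1/2$.

For $\nu\ge2$, the optimality conditions at a point with positive coordinates read

$$w_1=h\Big(1-\frac{w_1}{R}\Big),\qquad w_2=1+\nu h^2\Big(1-\frac{\nu hw_2}{R}\Big),\qquad R=\sqrt{w_1^2+\nu^2h^2w_2^2}.$$

The right-hand sides map the box $[h(1-1/\nu),h]\times[1,2]$ continuously into itself. By Brouwer's theorem, the system has a solution in this box, and by strong convexity that solution is $\hat w(\theta)$. Thus

$$\big|\mathcal U(\theta)-\tfrac12-h\big|\le h/\nu+h^2/2.$$

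Let $K=2^{k+2}$ and $h=K\delta$, and take $\nu=0,K,\dots,kK$. For small $\delta$, the $k$-th difference of $\mathcal U$ at these points has absolute value at least

$$h-2^k(h/K+h^2/2)\ge h/2.$$

That of $V$ therefore has absolute value at least $h/2-2^k\delta=h/4$. The points lie on a segment of $\Theta$ with spacing $\sqrt2Kh^2$, so

$$M_k(V)\ge\frac{h}{4(\sqrt2Kh^2)^k}=c_k\,\delta^{1-2k}.$$

Finally, if $\nabla V$ is $\beta$-Lipschitz, a second difference with spacing $\ell$ is at most $\beta\ell^2$ in absolute value. This gives the last assertion. $\square$
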